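# Low-Rank and Sparse Structure Pursuit with Barely More Samples than the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $Y=X(L^*+S^*)$ when the Gaussian design $X\in\mathbb R^{n\times d}$, shared by all tasks, may have far fewer rows than columns. Let $L^*$ be $\mu$-incoherent of rank $r$, and let $S^*$ have at most $k$ nonzero entries per column and at most a fraction $\alpha$ per row. Under the usual trade-off between sparsity and incoherence, we give an alternating minimization algorithm that converges linearly from zero to $S^*$ and $XL^*$ as soon as
$$n\ \ge\ r+C\big(k\log(ed/k)+\alpha\mu^2r^2\big).$$
The coefficient of the first term is exactly one, no condition number appears, and the guarantee is stable under noise. We prove that both terms of the excess $n-r$ are necessary for uniform stable uniqueness. We also prove that the standard convex relaxation needs an excess of order at least $\sqrt{kr}$, so it cannot attain this sample size in general.

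## 1 Introduction

In multi-task learning, related regression problems often share a few directions in parameter space, while each task also has a few coefficients of its own. Gu, Wang and Liu [8] studied this situation through the model
$$Y=X(L^*+S^*)+\Xi. \tag{1.1}$$
Here $X\in\mathbb R^{n\times d}$ is a known design, $L^*\in\mathbb R^{d\times m}$ has rank at most $r$, $S^*\in\mathbb R^{d\times m}$ is sparse, and $\Xi$ is noise, which they take to be zero. They proposed alternating minimization as a fast substitute for convex relaxation, whose noiseless form is
$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_{1}\quad\text{subject to}\quad X(L+S)=Y. \tag{1.2}$$

Their motivation was the high dimensional regime, but their theory does not reach it. It assumes that $X$ is a restricted isometry on low-rank matrices. If $n<d$, some $x\ne0$ has $Xx=0$, and the rank-one matrix $xe_1^\top$ violates this assumption. When $n<d$, the quantities that one can hope to recover are $S^*$ and $M^*=XL^*$. How many samples does this take?

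An oracle that knows the column space of $M^*$ can project it out. This leaves $n-r$ equations per task, so $r+O(k\log(ed/k))$ samples suffice when each task has $k$ coefficients of its own. Without the oracle, this sample size looks out of reach when $k$ is much smaller than $r$. The unknown subspace then fills almost all of $\mathbb R^n$. The matrices $M^*$ and $XS^*$ are far from orthogonal in structure, and nearly all of the energy of $XS^*$ can be absorbed by a rank-$r$ fit.

We show that an efficient algorithm matches the oracle up to one additional term. In the notation of the abstract, our results are as follows.

1. An alternating minimization algorithm started at zero halves its error bound in every iteration once $n-r\gtrsim k\log(ed/k)+\alpha\mu^2r^2$ (Theorem 4.4).
2. Both terms are necessary for uniform stable uniqueness. If $n-r\le\alpha\mu^2r^2/2$, the data can even have two exact decompositions (Theorem 4.5).
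3. The program (1.2) needs $n-r\gtrsim\sqrt{kr}$, however $\lambda$ is tuned (Theorem 4.6).

Remark 4.6 of [8] observes that nonconvex methods often need more samples than convex ones. In the high dimensional regime of (1.1), the comparison can go the other way.

**Notation and Organization of This Paper.** We write $\|\cdot\|$ for the Euclidean norm of a vector. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ are the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms, and $\|A\|_{(r)}^2=\sum_{i\le r}\sigma_i(A)^2$. The $j$-th column of $A$ is $A_j$. If $J$ is a set of columns or of positions, $A_J$ equals $A$ on $J$ and zero elsewhere. Projections are orthogonal. The *leverage* of a subspace with orthonormal basis $V$ is $\max_j\|V^\top e_j\|^2$.

Section 2 gives examples and earlier work, Section 3 the algorithm, and Section 4 the results. Sections 5 and 6 contain the proofs, and Section 7 concludes.

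## 2 Examples and Related Work

### 2.1 Examples

**Example 2.1 (Multi-Task Learning).** Column $j$ of $Y$ holds the responses of task $j$ on $n$ common inputs. Recovering $S^*$ reveals on which features each task departs from the shared structure, and by how much.

**Example 2.2 (Sparse Effects under Hidden Factors).** In network anomaly detection [14] and in regression with hidden variables [3], one observes a low-rank matrix plus $XS^*$. If $X$ has full row rank, every low-rank matrix has the form $XL^*$, so this is again (1.1).

### 2.2 Related Work

The case $X=I$ is robust PCA [4]. For arbitrary supports, both convex [10] and nonconvex [15] methods tolerate a fraction of order $1/(\mu^2r)$ of nonzero entries in each row and column. For a general shared design, the local convergence theorem of [8] and the multi-task bound of Agarwal, Negahban and Wainwright [1] require $X$ to have full column rank. Work on compressive measurements [18, 20, 22] assumes generic measurements of the whole matrix, or restricted isometry or convexity on low-rank matrices. These assumptions fail for a shared design with $n<d$.

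The closest results that allow $n<d$ are convex. Mardani, Mateos and Giannakis [14] give deterministic conditions for recovering $(M^*,S^*)$. Even when $M^*=0$, these require the pairwise coherence of $X$ to be below $1/k$, which forces $n\gtrsim k^2$ when $d\ge 2n$. Rambhatla et al. [17] allow more general designs, with at most $m/(2r)$ nonzero entries in all of $S^*$. Our theorem allows up to $km$.

Pal et al. [16] analyze alternating minimization in a different model, where every task has its own Gaussian design and $L^*$ itself is identifiable. Their guarantee is local and uses fresh samples in each iteration. Its per-task sample size grows at least like $k+r^2$ and depends on the condition number. To our knowledge, no earlier recovery guarantee for (1.1) allows $r/n\to1$.

Several of our ingredients are borrowed. Row-norm constraints on factors appear in [5, 21], and geometrically decreasing scales in [15]. The inner loop is a Frank–Wolfe method [11] on a two-way version of the $k$-support ball [2]. The truncation is the classical greedy rule for weighted matchings [12]. Lemma 5.1(b) can be viewed as a Euclidean analogue of a subspace design [9]. The main new ingredients are the scaled factor in Algorithm 1, the separation inequality of Lemma 5.4, and the construction in Theorem 4.5(ii).

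## 3 The Proposed Algorithm

Fix integers $1\le k\le d$ and $1\le a\le m$, and a number $\beta>0$. Let $\mathcal S$ be the set of $d\times m$ matrices with at most $k$ nonzero entries per column and at most $a$ per row. Let $\mathcal V$ be the set of $m\times r$ matrices whose rows have norm at most $2\sqrt\beta$.

To compute $\operatorname{Truncate}(A)\in\mathcal S$, scan the entries of $A$ by decreasing magnitude. Keep an entry if fewer than $k$ entries of its column and fewer than $a$ entries of its row have been kept so far. Otherwise set it to zero.

**Algorithm 1** (Alternating Minimization with a Scaled Factor)

**Inputs:** $X$, $Y$, parameters $r,k,a,\beta$, and the number $N$ of inner steps.

**Initialize:** $S^{(0)}=0$.

**For** $t=0,1,2,\dots$, with $\tau_t=2^{-t}\|Y\|_F$:

1. Compute a rank-$r$ truncated SVD $M^{(t)}=\hat U\hat D\hat V^\top$ of $Y-XS^{(t)}$. Set $B=\hat U(\hat D+\tau_tI)$.
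2. Set $A=S^{(t)}$. For $i=0,\dots,N-1$, with the convention $0/0=0$, update
$$\begin{aligned}V&\leftarrow\operatorname*{argmin}_{V\in\mathcal V}\|Y-XA-BV^\top\|_F,\\ G&\leftarrow\operatorname{Truncate}\big(X^\top(Y-XA-BV^\top)\big),\\ A&\leftarrow\tfrac{i}{i+2}\,A+\tfrac{2}{i+2}\big(S^{(t)}+2\tau_t\,G/\|G\|_F\big).\end{aligned}$$
3. Set $S^{(t+1)}=\operatorname{Truncate}(A)$.

Step 1 updates the left factor, and Step 2 approximately minimizes over the right factor and the sparse part together. In contrast to [8], the left factor is not orthonormalized. If $V$ were unconstrained, a column of $X$ lying in the fitted subspace would become invisible. Here each column of the low-rank fit is confined to the ellipsoid $\{Bv:\|v\|\le2\sqrt\beta\}$, which is thin in directions created by estimation error. The shift $\tau_tI$ makes the ellipsoid just wide enough to approximate the columns of $M^*$.

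The update of $V$ consists of $m$ projections onto this ellipsoid, each given by one monotone scalar equation. We treat these equations and the SVD as exact primitives. The rest of an inner step costs $O(dm(n+\log(dm)))$ operations. We will take $N=O(n/(n-r))$, which is a constant when $n\ge2r$.

## 4 Main Theory

The first assumption concerns the low-rank component.

**Assumption 4.1.** We have $L^*=U^*\Gamma V^{*\top}$, where $\Gamma\in\mathbb R^{r\times r}$ is arbitrary. The matrices $U^*\in\mathbb R^{d\times r}$ and $V^*\in\mathbb R^{m\times r}$ are fixed independently of $X$ and have orthonormal columns. The rows $v_j$ of $V^*$ satisfy $\|v_j\|^2\le\beta$, and $\|U^{*\top}x\|\le\omega\|x\|$ for every $k$-sparse $x$.

The second allows correlated features.

**Assumption 4.2.** The rows of $X$ are independent $N(0,\Sigma)$ vectors, where $\gamma I\preceq\Sigma\preceq I$ and $\gamma>0$.

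Throughout, we write
$$q=n-r,\qquad K=k\log(ed/k),\qquad\theta=a\beta .$$

**Condition 4.3.** For a sufficiently large $C_0$ depending only on $\gamma$, we have $\omega\le1/C_0$, $\theta\le1/C_0$, and
$$n\ \ge\ r+C_0\,(K+\theta r).$$

If $L^*$ is $\mu$-incoherent in the sense of [8] and $a=\alpha m$, we can take $\beta=\mu^2r/m$ and $\omega^2=\mu^2rk/d$, so that $\theta=\alpha\mu^2r$. The first two requirements are then the usual ones from robust PCA.

We measure the noise by
$$\nu=\min\Big\{\frac{\|\Xi\|_F}{\sqrt q},\ \frac{\sqrt{nr}\,\|\Xi\|_2+\|X^\top\Xi\|_{\mathcal S}}{q}\Big\},\qquad \|A\|_{\mathcal S}=\max_{T\in\mathcal S,\ \|T\|_F\le1}\langle A,T\rangle .$$
A pair $(L,S)$ is *admissible* if $S\in\mathcal S$, $\operatorname{rank}L\le r$, and the row space of $L$ has leverage at most $\beta$.

**Theorem 4.4 (Recovery).** Suppose Assumptions 4.1 and 4.2 and Condition 4.3 hold. With probability at least $1-8e^{-q/C_0}$, the following statements hold simultaneously for all $\Gamma$, all $S^*\in\mathcal S$ and all $\Xi$.

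(i) Algorithm 1 with $N=\lceil C_0n/q\rceil$ satisfies, for every $t\ge0$,
$$\|S^{(t)}-S^*\|_F+\frac{\|M^{(t)}-M^*\|_F}{\sqrt n}\ \le\ C_0\big(2^{-t}\|Y\|_F+\nu\big). \tag{4.1}$$

(ii) With $c_0=1/C_0$, every admissible pair $(L,S)$ satisfies
$$\|X(L+S)-X(L^*+S^*)\|_F\ \ge\ c_0\sqrt q\,\|S-S^*\|_F. \tag{4.2}$$

Both $\Gamma$ and $S^*$ may depend on $X$. Since $\Gamma$ may be singular, $r$ need not be the exact rank.

We say that *uniform stable uniqueness* holds with constant $c_0$ if (4.2) holds for all $\Gamma$, all $S^*\in\mathcal S$ and all admissible pairs. This property requires $\theta<1$ for any $n>r$. Otherwise a matrix $S^*$ with $a$ equal entries in one row is itself an admissible low-rank part. The next theorem shows that the sample size in Condition 4.3 is also needed.

**Theorem 4.5 (Necessity).** Suppose Assumption 4.2 holds and $q\ge1$. Let $U^*$ be any fixed matrix with orthonormal columns.

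(i) Let $k<d$ and $\max_j\|v_j\|^2<\beta$. With probability at least $3/4$, uniform stable uniqueness with any constant $c_0\in(0,1]$ implies
$$q\log(7/c_0)\ \ge\ \tfrac k2\log\tfrac{d}{4k}-\log2 .$$

(ii) Let $\theta\le1$, $d\ge2r$, $m\ge2r/\beta$ and $q\le\theta r/2$. There is a fixed $V^*$ with $\max_j\|v_j\|^2<\beta$ for which the following holds almost surely. There exist $\Gamma$, a nonzero $S^*\in\mathcal S$ and an admissible pair $(L,0)$ with $X(L^*+S^*)=XL$.

Hence, when $\theta$ and $\omega$ are small, $d\ge\max(2r,64k)$ and $m\ge2r/\beta$, the sample size for uniform stable uniqueness is
$$n=r+\Theta(K+\theta r),$$
and Algorithm 1 attains it. In general the convex program does not.

**Theorem 4.6 (Convex Relaxation).** In the setting of Theorem 4.4, let $\Xi=0$, $d\ge16n$ and $\beta^*=\max_j\|v_j\|^2$. With probability at least $1-9e^{-q/C_0}$, the following holds for every invertible $\Gamma$ and every $S^\circ\in\mathcal S$. If $S^\circ$ has $s$ nonzero entries and
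$$q^2<\gamma s\beta^*/32,$$
then for at least one choice $S^*\in\{S^\circ,-S^\circ\}$, there is no $\lambda>0$ for which (1.2) has a minimizer with $S=S^*$.

**Remark 4.7.** Suppose every task has $k$ nonzero entries and these are spread evenly over the features, so that $a\asymp km/d$. Then $\theta r\asymp k\mu^2r^2/d$. Once $d\ge\mu^2r^2$, Algorithm 1 needs only the oracle's $r+O(k\log(ed/k))$ samples. Since $\beta^*\ge r/m$, the program (1.2) needs $r+\Omega(\sqrt{kr})$. For example, take $d=m=r^2$ with $k=a$ and $\mu$ bounded. The two excesses are then $O(\log r)$ and $\Omega(\sqrt r)$.

**Remark 4.8.** Let $\Xi$ have independent $N(0,\sigma^2)$ entries, independent of $X$, and let $n\ge2r$. Then $\mathbb E\|\Xi\|_2^2\lesssim\sigma^2(n+m)$, and fact (F2) below gives $\mathbb E\|X^\top\Xi\|_{\mathcal S}^2\lesssim\sigma^2nmK$. Therefore
$$\mathbb E\nu^2\lesssim\sigma^2\,\frac{r(n+m)+mK}{n}.$$
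The numerator is the number of parameters of $(M^*,S^*)$, up to the usual logarithm for an unknown support.

## 5 Proof of the Main Theory

The central step is to show that a sparse error cannot be hidden in the low-rank fit. We use two different projections. If the error is spread over many tasks, its image under $X$ is nearly isotropic, so it survives the removal of *any* $r$-dimensional subspace, including the fitted one. If the error is concentrated on few tasks, we remove the *true* subspace instead. What remains of the ellipsoid is then too small to absorb it.

In this section $C$ denotes constants depending only on $\gamma$. We fix $\varepsilon>0$ small enough in terms of these constants, which do not depend on $\varepsilon$, and set $C_0=2\varepsilon^{-8}$. Condition 4.3 then gives
$$K+\theta n\le\varepsilon^8q,\qquad\omega\le\varepsilon,\qquad q\ge\varepsilon^{-8}. \tag{5.1}$$
Put $\rho=\lceil\varepsilon^2q\rceil$ and $h=\varepsilon^4q/\beta$. Let $Q$ be the projection onto $\operatorname{col}(XU^*)^\perp$. It has rank $q$ almost surely, and $QM^*=0$. Define
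$$\mathcal K=\operatorname{conv}\{T\in\mathcal S:\|T\|_F\le1\}.$$
This set is symmetric and is closed under setting columns to zero.

For $T\in\mathcal S$ and any matrix $G$ with rows $g_1,\dots,g_m$, Cauchy–Schwarz in each row of $T$ gives
$$\|TG\|_F^2\le a\sum_j\|T_j\|^2\|g_j\|^2. \tag{5.2}$$
For $S,S'\in\mathcal S$, splitting $S-S'$ into its parts on and off the support of $S$ gives
$$S-S'\in\sqrt2\,\|S-S'\|_F\,\mathcal K. \tag{5.3}$$

We use three standard facts.

**(F1)** If $F$ is an $\ell$-Lipschitz function of a standard Gaussian vector, it exceeds its median by more than $\ell u$ with probability at most $e^{-u^2/2}$. The same holds with the mean in place of the median [13]. Since $\Sigma\preceq I$, this applies to functions of $X$ that are $\ell$-Lipschitz in the Frobenius norm.

**(F2)** Let $G$ have $p$ independent $N(0,\Psi)$ rows in $\mathbb R^d$, with $\Psi\preceq I$. With probability at least $1-2e^{-u}$, all $k$-sparse unit vectors $x,x'$ satisfy
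$$|x^\top(G^\top G-p\Psi)x'|\le\delta(p,u):=C\big(\sqrt{p(K+u)}+K+u\big).$$
This is the sample covariance bound [19, Theorem 4.6.1], with a union bound over at most $e^{2K}$ pairs of supports. Summing over columns and taking convex combinations gives, on the same event,
$$\big|\|G\Delta\|_F^2-p\|\Psi^{1/2}\Delta\|_F^2\big|\le\delta(p,u)\quad\text{for all }\Delta\in\mathcal K.$$
Taking $p=1$ and integrating in $u$ gives $\mathbb E\max_x\langle g,x\rangle^2\le CK$ for $g\sim N(0,\Psi)$, where $x$ ranges over $k$-sparse unit vectors.

**(F3)** Every subset of the unit ball of a $p$-dimensional normed space contains an $\eta$-net of size at most $(1+2/\eta)^p$. If $\mathcal N$ is a $\frac12$-net of the ball, then the ball lies in $2\operatorname{conv}\mathcal N$.

**Lemma 5.1 (Design).** With probability at least $1-8e^{-\varepsilon^8q}$, the following hold.

(a) Every $\Delta\in\mathcal K$ satisfies $\|X\Delta\|_F\le2\sqrt n$ and
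$$q(\gamma\|\Delta\|_F^2-C\varepsilon^2)\le\|QX\Delta\|_F^2\le4q.$$

(b) For an absolute constant $C_1$, every projection $P$ of rank $p\ge1$ and every $T\in\mathcal S$ with columns of norm at most one satisfy
$$\sum_j\big(\|PXT_j\|-C_1\sqrt{K+p}\big)_+^2\le C\,anp .$$

(c) If $\rho\le r$, every $\Delta\in\mathcal K$ satisfies $\sigma_\rho(X\Delta V^*)\le C\varepsilon$.

(d) Every projection $P$ of rank $q$ and every $\Delta\in\mathcal K$ with $\|\Delta\|_2^2\le a/h$ satisfy
$$\|PX\Delta\|_F\ge\sqrt q\,\big(\sqrt\gamma\,\|\Delta\|_F-C\varepsilon\big).$$

*Proof.* (a) The first bound is (F2) with $p=n$ and $u=\varepsilon^8q$.

For the others, write $X=G_0\Sigma^{1/2}$ with $G_0$ standard Gaussian, and let $\Pi$ project onto $\operatorname{col}(\Sigma^{1/2}U^*)^\perp$. The matrix $Q$ is a function of $G_0(I-\Pi)$ and annihilates it. Condition on $G_0(I-\Pi)$. In an orthonormal basis of the range of $Q$, the matrix $QX$ then has $q$ independent $N(0,\Psi)$ rows, where $\Psi=\Sigma^{1/2}\Pi\Sigma^{1/2}\preceq I$. Moreover,
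$$x^\top\Psi x=\min_z\|\Sigma^{1/2}(x-U^*z)\|^2\ge\gamma\big(\|x\|^2-\|U^{*\top}x\|^2\big).$$
By convexity, $\|U^{*\top}\Delta\|_F\le\omega\le\varepsilon$ on $\mathcal K$. Now apply (F2), noting that $\delta(q,\varepsilon^8q)\le C\varepsilon^4q$.

(b) Fix $H\in\mathbb R^{n\times p}$ with $\|H\|_2\le1$, and put $b=\frac12C_1\sqrt{K+p}$. With $T$ ranging as in the statement, define
$$F_H=\sup_T\Big(\sum_j(\|H^\top XT_j\|-b)_+^2\Big)^{1/2}.$$
We have $\|H^\top y\|\le\|P_0y\|$ for all $y$, where $P_0$ is a fixed projection of rank $p$. So (F2) with $u=2$ shows that $F_H$ has median zero when $C_1$ is large. By (5.2), $\|T\|_2\le\sqrt a$, so $F_H$ is $\sqrt a$-Lipschitz in $X$.

By (F1), $F_H\le\sqrt{8anp}$ on a $\frac12$-net of the spectral unit ball, except with probability $5^{np}e^{-4np}\le e^{-2np}$. Since $F_H$ is convex in $H$, (F3) gives $F_{H/2}\le\sqrt{8anp}$ for every $H$ in the ball. Take $H$ to be an orthonormal basis of the range of $P$. The failure probabilities sum over $p$ to at most $2e^{-2n}$.

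(c) Fix $H=H_1H_2^\top$, where $H_1\in\mathbb R^{n\times\rho}$ and $H_2\in\mathbb R^{r\times\rho}$ have spectral norm at most one. Let $F_H=\max_{\Delta\in\mathcal K}\langle H,X\Delta V^*\rangle$. Then
$$F_H^2\le\sum_j\max_x\langle X^\top Hv_j,x\rangle^2,$$
with $x$ ranging over $k$-sparse unit vectors. Hence (F2) gives $\mathbb EF_H\le C\sqrt K\,\|H\|_F\le C\sqrt{K\rho}$. By (5.2), $\|\Delta V^*\|_F\le\sqrt\theta$ on $\mathcal K$, so $F_H$ is $\sqrt\theta$-Lipschitz.

Apply (F1) with $u^2=10n\rho$ to the at most $5^{2n\rho}$ pairs $(H_1,H_2)$ from two $\frac12$-nets. The function $F_H$ is convex and positively homogeneous in each factor. So, except with probability $e^{-n}$, we have $F_H\le C\sqrt{\rho(K+\theta n)}$ for all $H_1,H_2$. Choosing the leading singular vectors of $X\Delta V^*$ bounds $\rho\,\sigma_\rho(X\Delta V^*)$ by this quantity. The claim follows from (5.1).

(d) Let $\mathcal K'$ be the set of matrices $\Delta$ in the statement. For fixed $H\in\mathbb R^{n\times q}$ with orthonormal columns, put
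$$F_H=\sup_{\Delta\in\mathcal K'}\big|\|H^\top X\Delta\|_F-\sqrt q\,\|\Sigma^{1/2}\Delta\|_F\big|.$$
By (F2), its median is at most $\delta(q,2)^{1/2}\le C\varepsilon^2\sqrt q$. Its Lipschitz constant is at most $\sqrt{a/h}\le\varepsilon^2/\sqrt n$, by (5.1).

Take a spectral $\varepsilon$-net of these matrices $H$, of size at most $(3/\varepsilon)^{nq}$. By (F1) with $u^2=4nq\log(3/\varepsilon)$, we have $F_H\le C\varepsilon\sqrt q$ on the net, except with probability $e^{-nq}$.

Let $\zeta$ be the supremum of $\|H^\top X\Delta\|_F$ over $\|H\|_2\le1$ and $\Delta\in\mathcal K'$. By convexity it is attained at some $H$ with orthonormal columns. Thus $\zeta\le(1+C\varepsilon)\sqrt q+\varepsilon\zeta$, which gives $\zeta\le2\sqrt q$. Passing from the net to an arbitrary $H$ with orthonormal columns therefore costs at most $2\varepsilon\sqrt q$. ∎

The rest of this section is deterministic and takes place on this event. The next lemma says that, after a small correction, $XT$ is nearly uncorrelated with any matrix of rank at most $\rho$.

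**Lemma 5.2 (Correction).** Let $H\in\mathbb R^{n\times r}$ have rank at most $\rho$, and let $T\in\mathcal S$ with $\|T\|_F\le1$. There is a matrix $F\in\mathbb R^{n\times m}$ with columns in $\operatorname{col}(H)$ such that
$$\|F\|_F\le C\varepsilon\sqrt q,\qquad\sum_j\|H^\top(XT-F)_j\|\le C\sqrt{an}\,\|H\|_F .$$

*Proof.* Write $T_j=c_jx_j$ with $c_j=\|T_j\|$, taking $x_j=0$ when $c_j=0$. For $0\le p\le\operatorname{rank}H$, let $P_p$ project onto the first $p$ left singular vectors of $H$. Put $b=C_1\sqrt{K+\rho}\le C\varepsilon\sqrt q$. Let $p_j$ be the largest $p$ with $\|P_pXx_j\|\le2b$, and set $f_j=P_{p_j}Xx_j$.

If $p\le p_j$, then $P_p(Xx_j-f_j)=0$. If $p>p_j$, then
$$\|P_p(Xx_j-f_j)\|\le\|P_pXx_j\|\le2(\|P_pXx_j\|-b).$$
Lemma 5.1(b) therefore gives $\sum_j\|P_p(Xx_j-f_j)\|^2\le Canp$ for every $p$.

With $\sigma_p=\sigma_p(H)$, we have
$$HH^\top=\sum_p(\sigma_p^2-\sigma_{p+1}^2)P_p,\qquad\sum_pp\,(\sigma_p^2-\sigma_{p+1}^2)=\|H\|_F^2 .$$
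Hence $\sum_j\|H^\top(Xx_j-f_j)\|^2\le Can\|H\|_F^2$. Set $F_j=c_jf_j$. Then $\|F\|_F\le2b$, and Cauchy–Schwarz gives the second bound. ∎

**Lemma 5.3 (Incoherence).** For every $\Delta\in\mathcal K$, we can write $X\Delta V^*=N_1+N_2$ with $\|N_1\|_F\le C\varepsilon\sqrt q$ and $\|N_2\|_2\le C\varepsilon$. In particular, $\|PX\Delta V^*\|_F\le C\varepsilon\sqrt q$ for every projection $P$ of rank $q$.

*Proof.* Let $N_1$ be a best approximation of $X\Delta V^*$ of rank at most $\rho$. If $\rho>r$, then $N_2=0$. Otherwise Lemma 5.1(c) bounds $N_2$.

For $H,T,F$ as in Lemma 5.2,
$$\langle H,XTV^*\rangle=\langle H,FV^*\rangle+\sum_j\langle H^\top(XT-F)_j,v_j\rangle\le C\big(\varepsilon\sqrt q+\sqrt{\theta n}\big)\|H\|_F .$$
By linearity, the bound also holds with $\Delta$ in place of $T$. Take $H=N_1$ and use (5.1). ∎

We now come to the central inequality. It does not require $\operatorname{col}(B)$ to be close to the true subspace.

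**Lemma 5.4 (Separation).** Let $B\in\mathbb R^{n\times r}$ satisfy $\|QB\|_F\le4\sqrt q$, and let $G\in\mathbb R^{m\times r}$ have rows of norm at most $\sqrt\beta$. Then every $\Delta\in\mathcal K$ satisfies
$$\|\Delta\|_F^2\le C\Big(\frac{\|X\Delta+BG^\top\|_F}{\sqrt q}+\varepsilon\Big).$$

*Proof.* Put $R=X\Delta+BG^\top$. Write $\Delta=\mathbb ET$, where the random matrix $T$ takes finitely many values in $\mathcal S$, each of Frobenius norm at most one. Let
$$J=\{j:\mathbb E\|T_j\|^2>1/h\},$$
so that $|J|\le h$.

*Tasks outside $J$.* By Jensen's inequality and (5.2), $\|\Delta_{J^c}\|_2^2\le a/h$. Choose a projection $P$ of rank $q$ with $PB=0$. Then $PX\Delta_{J^c}=(PR)_{J^c}$, and Lemma 5.1(d) gives
$$\|\Delta_{J^c}\|_F^2\le\|\Delta_{J^c}\|_F\le C(\|R\|_F/\sqrt q+\varepsilon).$$

*Tasks in $J$.* Write $QB=H+H'$, where $H$ is a best approximation of rank at most $\rho$. Then $\|H\|_F\le4\sqrt q$ and $\|H'\|_2\le4\sqrt{q/\rho}\le4/\varepsilon$. The column spaces of $H$ and $H'$ are orthogonal to each other and lie in the range of $Q$.

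Fix a value of $T$, let $F$ be given by Lemma 5.2 for $H$ and $T_J$, and put $\Lambda=QXT_J-F$. Then $Q\Lambda=\Lambda$, $\|\Lambda\|_F\le3\sqrt q$, and
$$B^\top\Lambda=H^\top(XT_J-F)+H'^\top QXT_J .$$
Lemma 5.1(a), applied to single columns, gives $\sum_{j\in J}\|QXT_j\|\le2\sqrt{qh}$. Using $\beta h=\varepsilon^4q$ and (5.1), we obtain
$$|\langle\Lambda,BG^\top\rangle|\le\sqrt\beta\sum_j\|B^\top\Lambda_j\|\le C\sqrt\beta\Big(\sqrt{anq}+\frac{\sqrt{qh}}{\varepsilon}\Big)\le C\varepsilon q .$$
It follows that
$$\langle QXT_J,QX\Delta_J\rangle=\langle\Lambda,R\rangle-\langle\Lambda,BG^\top\rangle+\langle F,QX\Delta\rangle\le3\sqrt q\,\|R\|_F+C\varepsilon q .$$
Averaging over $T$ turns the left side into $\|QX\Delta_J\|_F^2$. The lower bound in Lemma 5.1(a) then gives $\|\Delta_J\|_F^2\le C(\|R\|_F/\sqrt q+\varepsilon)$. Adding the two estimates finishes the proof. ∎

The next lemma describes the truncation step.

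**Lemma 5.5 (Truncation).** For every matrix $A$ and every $S\in\mathcal S$,
$$\|A\|_{\mathcal S}\le\sqrt2\,\|\operatorname{Truncate}(A)\|_F,\qquad\|\operatorname{Truncate}(A)-S\|_F\le3\|A-S\|_F .$$

*Proof.* Let $I$ be the set of kept positions, and let $I'$ be the support of any member of $\mathcal S$. Each position of $I'\setminus I$ was rejected because its row or its column was already full. Assign it to one such line.

A full line contains at least as many positions of $I\setminus I'$ as of $I'\setminus I$. Its kept entries are at least as large in magnitude as those assigned to it. Since every position lies in two lines,
$$\|A_{I'\setminus I}\|_F^2\le2\|A_{I\setminus I'}\|_F^2 .$$
This implies the first claim.

For the second, take $I'=\operatorname{supp}S$. Then $A_I-S=(A-S)_{I\cup I'}-A_{I'\setminus I}$ and $A_{I\setminus I'}=(A-S)_{I\setminus I'}$. So the claim holds with constant $1+\sqrt2$. ∎

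To analyze one iteration, fix $S\in\mathcal S$ and $\tau>0$. Let $\hat U\hat D\hat V^\top$ be a rank-$r$ truncated SVD of $Z=Y-XS$, and define
$$B=\hat U(\hat D+\tau I),\qquad f(A)=\min_{V\in\mathcal V}\tfrac12\|Y-XA-BV^\top\|_F^2 .$$

We need two bounds on the noise. For any $R=X\Delta+R'$ with $\Delta\in4\mathcal K$ and $\operatorname{rank}R'\le r$,
$$\|\Xi\|_{(r)}\le\sqrt q\,\nu,\qquad|\langle\Xi,R\rangle|\le\sqrt q\,\nu\|R\|_F+8q\nu. \tag{5.4}$$
Both are immediate if the first term in the definition of $\nu$ is the smaller one. Otherwise, use $\|\Xi\|_{(r)}\le\sqrt r\|\Xi\|_2$, Lemma 5.1(a), and the identity
$$\langle\Xi,R\rangle=\langle P'\Xi,R\rangle+\langle\Xi,X\Delta\rangle-\langle P'\Xi,X\Delta\rangle,$$
where $P'$ projects onto $\operatorname{col}(R')$.

**Lemma 5.6 (Contraction).** Suppose $\|S-S^*\|_F\le\tau$ and $\nu\le\varepsilon\tau$. If $A\in S^*+4\tau\mathcal K$ and $f(A)\le f(S^*)+\varepsilon q\tau^2$, then $\|A-S^*\|_F\le\tau/6$.

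*Proof.* By scaling, assume $\tau=1$. We have $Z=M^*+X\Delta_0+\Xi$, where $\Delta_0=S^*-S\in\sqrt2\,\mathcal K$ by (5.3). Lemma 5.1(a) and (5.4) give $\|QZ\|_{(r)}\le3\sqrt q$. Hence
$$\|QB\|_F\le\|QZ\hat V\|_F+\|Q\hat U\|_F\le4\sqrt q. \tag{5.5}$$
Let $P=I-\hat U\hat U^\top$, which has rank $q$. Since $(I-Q)Z$ has rank at most $r$, we have $\sigma_i(PZ)=\sigma_{r+i}(Z)\le\sigma_i(QZ)$ for all $i$. Therefore
$$\|PZV^*\|_F\le3\sqrt q. \tag{5.6}$$

We next construct a feasible right factor to accompany $S^*$. By Lemma 5.3 and (5.4), we can write $(X\Delta_0+\Xi)V^*=N_1+N_2$ with $\|N_1\|_F\le C\varepsilon\sqrt q$ and $\|N_2\|_2\le C\varepsilon\le1$. Define
$$O=(\hat D+I)^{-1}(\hat D\hat V^\top V^*-\hat U^\top N_2),\qquad V^\circ=V^*O^\top .$$
Then $\|O\|_2\le2$, so $V^\circ\in\mathcal V$. Since $M^*=(ZV^*-N_1-N_2)V^{*\top}$, we have $M^*-BV^{\circ\top}=E_1+E_2$, where
$$E_1=PZV^*V^{*\top},\qquad E_2=-(N_1+PN_2)V^{*\top},\qquad\|E_2\|_F\le C\varepsilon\sqrt q .$$

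Let $V$ attain $f(A)$, and put $\Delta=S^*-A$ and $R=X\Delta+B(V^\circ-V)^\top$. The residual at $(S^*,V^\circ)$ is $E_1+E_2+\Xi$, and the residual at $(A,V)$ is $E_1+E_2+\Xi+R$. The hypothesis on $f(A)$ thus gives
$$\tfrac12\|R\|_F^2\le\varepsilon q+|\langle E_1,R\rangle|+|\langle E_2,R\rangle|+|\langle\Xi,R\rangle| .$$
Because $PB=0$, (5.6) and Lemma 5.3 yield
$$|\langle E_1,R\rangle|=|\langle PZV^*,PX\Delta V^*\rangle|\le C\varepsilon q .$$
Together with (5.4), this gives $\|R\|_F^2\le C\varepsilon q+C\varepsilon\sqrt q\,\|R\|_F$, and so $\|R\|_F\le C\sqrt{\varepsilon q}$.

By (5.5), Lemma 5.4 applies to $\Delta/4$ and $G=(V^\circ-V)/4$. It gives $\|\Delta\|_F^2\le C\sqrt\varepsilon\le1/36$. ∎

**Lemma 5.7 (Inner Loop).** Suppose $\|S-S^*\|_F\le\tau$. Then Step 2 of Algorithm 1, run from $S$ at scale $\tau$, returns $A\in S^*+4\tau\mathcal K$ with $f(A)\le f(S^*)+\varepsilon q\tau^2$.

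*Proof.* Assume $\tau=1$. The value $f(A)$ is half the squared distance from $Y-XA$ to a closed convex set. Hence $f$ is convex, its gradient is $-X^\top(Y-XA-BV^\top)$ at the minimizing $V$, and
$$f(A+\Delta)\le f(A)+\langle\nabla f(A),\Delta\rangle+\tfrac12\|X\Delta\|_F^2 .$$
Let $\bar A=S+2G/\|G\|_F$ be the point toward which an inner step moves. By Lemma 5.5 and (5.3),
$$\langle-\nabla f(A),\bar A-S\rangle=2\|G\|_F\ge\langle-\nabla f(A),S^*-S\rangle .$$
Convexity then gives $\langle\nabla f(A),\bar A-A\rangle\le f(S^*)-f(A)$.

All the points $A$ and $\bar A$ lie in $S+2\mathcal K\subseteq S^*+4\mathcal K$, and $\|X(\bar A-A)\|_F^2\le64n$ by Lemma 5.1(a). The gap $g_i=f(A)-f(S^*)$ after $i$ steps therefore satisfies
$$g_{i+1}\le\frac{i}{i+2}\,g_i+\frac{128n}{(i+2)^2}.$$
By induction, $g_i\le128n/(i+2)$ for $i\ge1$. Since $N\ge C_0n/q$, we get $g_N\le\varepsilon q$. ∎

*Proof of Theorem 4.4.* (i) We first bound the initial error. If $S^*\ne0$, put $R=QXS^*/\|S^*\|_F$. Lemma 5.1(a) gives $\gamma q/2\le\|R\|_F^2\le4q$, and (5.4) gives $|\langle\Xi,R\rangle|\le10q\nu$. Since $\langle Y,R\rangle=\|S^*\|_F\|R\|_F^2+\langle\Xi,R\rangle$, we obtain
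$$\|S^*\|_F\le C(\|Y\|_F/\sqrt q+\nu)\le\max\{\tau_0,\nu/\varepsilon\}. \tag{5.7}$$

We claim that
$$\|S^{(t)}-S^*\|_F\le\tau_t+13\nu/\varepsilon\quad\text{for all }t. \tag{5.8}$$
If $Y=0$, all iterates vanish and (5.7) suffices. Otherwise, let $t_0$ be the first index with $\tau_{t_0}<\nu/\varepsilon$, and put $t_0=\infty$ if there is none.

For $t<t_0$, Lemmas 5.7, 5.6 and 5.5 show that $\|S^{(t)}-S^*\|_F\le\tau_t$ implies $\|S^{(t+1)}-S^*\|_F\le\tau_{t+1}$. With (5.7), this proves (5.8) for $t<t_0$. It also bounds the error at time $t_0$ by $\nu/\varepsilon$.

In every iteration, Lemma 5.5 gives $\|S^{(t+1)}-S^{(t)}\|_F\le3\|A-S^{(t)}\|_F\le6\tau_t$. The total movement after time $t_0$ is thus at most $12\nu/\varepsilon$, which proves (5.8).

Finally, $M^{(t)}$ is a best rank-$r$ approximation of $M^*+E$, where $E=X(S^*-S^{(t)})+\Xi$. Thus $\|M^{(t)}-M^*\|_F^2\le2\langle E,M^{(t)}-M^*\rangle$, and
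$$\|M^{(t)}-M^*\|_F\le2\|E\|_{(2r)}\le C\sqrt n\,\big(\|S^{(t)}-S^*\|_F+\nu\big).$$
This proves (4.1).

(ii) Let $(L,S)$ be admissible, with $\tau=\|S-S^*\|_F>0$. Put $\Xi=X(L+S)-X(L^*+S^*)$, and suppose that $\|\Xi\|_F\le\varepsilon\sqrt q\,\tau$. Consider (1.1) with this noise. Then $\nu\le\varepsilon\tau$ and
$$Z=XL=BV^\top,\qquad V=\hat V\hat D(\hat D+\tau I)^{-1}.$$
The columns of $\hat V$ with nonzero singular values lie in the row space of $L$. So $V\in\mathcal V$ and $f(S)=0$. Lemma 5.6 with $A=S$ now gives $\tau\le\tau/6$, a contradiction. ∎

## 6 Proof of the Lower Bounds

We keep the projection $Q$ and write $\mathcal W=\operatorname{col}(XU^*)$.

*Proof of Theorem 4.5(i).* Let $x,x'$ be $k$-sparse, and choose $z$ with $XU^*z=(I-Q)X(x-x')$. Set
$$L^*=\lambda U^*V^{*\top},\quad S^*=xe_1^\top,\quad L=L^*+U^*ze_1^\top,\quad S=x'e_1^\top .$$
As $\lambda\to\infty$, the row space of $L$ tends to $\operatorname{col}(V^*)$. So $(L,S)$ is admissible for large $\lambda$, and (4.2) gives
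$$\|QX(x-x')\|\ge c_0\sqrt q\,\|x-x'\| .$$

There are $N_0\ge(d/4k)^{k/2}$ subsets of $\{1,\dots,d\}$ of size $k$ whose pairwise intersections have size less than $k/2$ [7, Lemma 10.12]. Their normalized indicator vectors are at mutual distance at least one.

As in the proof of Lemma 5.1(a), $\mathbb E\|QXx\|^2\le q$ for every unit vector $x$. With probability at least $3/4$, the average of $\|QXx\|^2$ over these $N_0$ vectors is at most $4q$. Then at least $N_0/2$ of their images lie in a $q$-dimensional ball of radius $\sqrt{8q}$, at mutual distance at least $c_0\sqrt q$. Comparing volumes gives $N_0/2\le(7/c_0)^q$. ∎

For part (ii) we use Forster's theorem [6]. It states that if $y_1,\dots,y_p\in\mathbb R^q$, with $p\ge q$, and any $q$ of them are linearly independent, then some invertible $A$ satisfies
$$\sum_i\frac{(Ay_i)(Ay_i)^\top}{\|Ay_i\|^2}=\frac pq\,I.$$
Consequently, the matrix with columns $y_i/\|Ay_i\|$ has a row space of leverage $q/p$.

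*Proof of Theorem 4.5(ii).* Let $g=\lfloor1/\theta\rfloor+1$ and $p=qg$. Then $1/\theta<g\le2/\theta$, so $p\le r$ and $rga\le m$. Choose $r$ disjoint groups of $ga$ tasks, and let the columns of $V^*$ be their normalized indicator vectors. The leverage is $1/(ga)<\beta$.

Since $d\ge r+p$, there are $p$ standard basis vectors that are linearly independent modulo $\operatorname{col}(U^*)$. Denote the corresponding columns of $X$ by $x_{il}$, for $i\le q$ and $l\le g$. These columns and $XU^*$ have a joint density. So, almost surely, the $x_{il}$ are linearly independent, and so are any $q$ of the vectors $Qx_{il}$. By Forster's theorem, there are $c_{il}>0$ such that the matrix with columns $c_{il}Qx_{il}$ has a row space of leverage $1/g$.

Let $\mathcal X$ be the span of the $x_{il}$. Then $\mathcal X+\mathcal W=\mathbb R^n$, and $\mathcal X$ has codimension $n-p\ge q$. We can therefore choose $w_1,\dots,w_q\in\mathcal W$ that are linearly independent modulo $\mathcal X$, and a linear map $\Phi:\mathbb R^n\to\mathbb R^q$ with
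$$\Phi(c_{il}x_{il})=e_i,\qquad\Phi(w_i)=-e_i .$$
Let $w_{q+1},\dots,w_r$ be a basis of $\mathcal W\cap\ker\Phi$. Then $w_1,\dots,w_r$ is a basis of $\mathcal W$.

Choose $\Gamma$ so that the columns of $XL^*$ in group $i$ equal $w_i$ for $i\le q$ and $\lambda w_i$ for $i>q$. Split each group $i\le q$ into $g$ subgroups of $a$ tasks. For every task in subgroup $l$, give $S^*$ the single entry $c_{il}$ in the row corresponding to $x_{il}$. Then $0\ne S^*\in\mathcal S$. Every column of $Y=X(L^*+S^*)$ lies in $\ker\Phi$, so $\operatorname{rank}Y\le r$.

It remains to bound the leverage of the row space of $Y$. This space contains the row space of $QY$, which does not depend on $\lambda$. The latter has dimension $q$, is supported on the first $q$ groups, and has leverage $1/(ga)$.

For $i>q$, choose $\phi_i\in\mathbb R^n$ with $\langle\phi_i,w_{i'}\rangle=\delta_{ii'}$ for all $i'\le r$. As $\lambda\to\infty$, the vector $Y^\top\phi_i/\lambda$ tends to the indicator of group $i$. Since $\operatorname{rank}Y\le r$, the row space of $Y$ converges to the span of these $r-q$ indicators and the row space of $QY$. The limit has leverage $1/(ga)<\beta$.

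Finally, $n\le2r\le d$, so $X$ has full row rank. For large $\lambda$, the pair $(X^\dagger Y,0)$ is therefore admissible and produces $Y$. ∎

*Proof of Theorem 4.6.* The smallest singular value of an $n\times d$ standard Gaussian matrix is at least $\sqrt d-\sqrt n-u$, except with probability $e^{-u^2/2}$ [7, Theorem 9.26]. Hence $\sigma_n(X)^2\ge\gamma d/4$, except with probability $e^{-d/32}$. We work on this event and that of Lemma 5.1.

Let $L^\circ=X^\dagger XL^*$, with compact SVD $U_1D_1V_1^\top$, and put $\Theta=U_1V_1^\top$. The row space of $L^\circ$ is $\operatorname{col}(V^*)$, so $\|\Theta_j\|=\|v_j\|$. Choose $S^*\in\{S^\circ,-S^\circ\}$ so that $S^*_{ij}\Theta_{ij}\le0$ on a subset $I$ of its support with $|I|\ge s/2$.

Suppose that $(L,S^*)$ minimizes (1.2). Then so does $(L^\circ,S^*)$, because $L^\circ=X^\dagger XL$ has no larger nuclear norm. The optimality conditions give a matrix $G=X^\top\Lambda$ that lies in both $\partial\|L^\circ\|_*$ and $\lambda\,\partial\|S^*\|_1$.

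The first inclusion gives $G=\Theta+G'$, with $L^{\circ\top}G'=0$ and $\|G'\|_2\le1$. The columns of $\Theta$ lie in the row space of $X$, so $G'=X^\top\Lambda'$ for some $\Lambda'$. Then $(XL^*)^\top\Lambda'=0$, that is, $Q\Lambda'=\Lambda'$. Hence $G'$ has rank at most $q$, so $\|G'\|_F^2\le q$ and $\|\Lambda'\|_F^2\le4q/(\gamma d)$. Lemma 5.1(a) now gives
$$\|G'_I\|_F^2\le\|X^\top Q\Lambda'\|_{\mathcal S}^2\le4q\|\Lambda'\|_F^2\le\frac{16q^2}{\gamma d}.$$

The second inclusion gives $|G'_{ij}|\ge\lambda$ on $I$. It also gives $\lambda^2d\ge\|G_j\|^2\ge\|v_j\|^2$ for every $j$. Therefore $\|G'_I\|_F^2\ge s\beta^*/(2d)$. Comparing the two bounds yields $q^2\ge\gamma s\beta^*/32$, contrary to the hypothesis. ∎

## 7 Conclusions

We determined the sample size for uniform stable recovery in the low-rank plus sparse model with a shared Gaussian design. The unknown low-rank component costs $r$ samples, the sparse component costs order $k\log(ed/k)$, and their interaction costs order $\alpha\mu^2r^2$. Alternating minimization attains this count from zero initialization at a linear rate, while the standard convex program in general does not.

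The constants are not optimized, and the proofs use Gaussian rows. The interaction term is shown to be necessary when $\Gamma$ and $S^*$ may depend on the design. Whether an efficient algorithm can avoid it for a single instance fixed in advance remains open.
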